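# Minimax-Optimal Regularized Regression on Hadamard Manifolds: Sparsity-Adaptive Bounds and the Price of Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

A curve on a Hadamard manifold can be estimated by penalizing a tangent field of norm at most $B$ and evaluating the loss on its exponential image. The distortion $\kappa$ of the exponential map grows exponentially with $B$. For a dictionary of $K$ fields, the known explicit bound on the squared geodesic error has order $\kappa^8K/(\delta^2n)$ at confidence $1-\delta$. It requires a small-ball condition and a convex, realizable, geodesically closed model. We prove an oracle inequality for the same estimator without these conditions. With a support-size penalty, the squared geodesic error and the excess risk both have order $\{s\log(e\kappa K/s)+\log(1/\delta)\}/n$ for an $s$-sparse target, for every dictionary and without knowledge of $s$. A midpoint correction gives leading constant one under misspecification. The rate $s\log(e\kappa K/s)/n$ is minimax optimal, including its dependence on curvature. The Lasso attains $\kappa^2s\log(eK/s)/n$, and for large dictionaries no symmetric convex penalty improves on this, even on $2\times2$ positive-definite matrices.

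## 1 Introduction

Covariance matrices and hyperbolic embeddings take values in manifolds of nonpositive curvature. A convenient way to regress such responses is to expand a tangent field in a dictionary and send it to the manifold by the exponential map. Sparsity is then a property of the coefficients, while errors are measured intrinsically. If the curvature is at least $-\Lambda^2$, the exponential map stretches distances in a ball of radius $B$ by at most
$$\kappa=\frac{\sinh(\Lambda B)}{\Lambda B}\qquad(\kappa=1\text{ if }\Lambda=0).$$
Bounds that are polynomial in $\kappa$ lose their content at moderate radii.

Earlier work covers geodesic regression (Fletcher, 2013), Fréchet regression (Petersen & Müller, 2019; Schötz, 2022) and total-variation penalties (Lin & Müller, 2021). Our starting point is Anonymous (2026), cited below as [RR], whose Theorem 3 is an oracle inequality for penalized tangent models. It assumes a convex model that contains the risk minimizer and satisfies a small-ball condition. Its radius is made explicit only for geodesically closed dictionaries, a property that Fourier dictionaries can fail [RR, Remark F.2]. That radius depends on the full dimension $K$, and a sparsity-adaptive rate is left open. We ask: *what is the optimal rate for a sparse tangent model, and how much of the factor $\kappa$ must an estimator pay?*

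Our approach compares the excess loss with a flat Gaussian model in the tangent space. The comparison is made at the level of exponential moments, where curvature acts as a dilation. Dilating a $k$-dimensional model by $\kappa$ adds only about $k\log\kappa$ to its complexity. The argument uses offset symmetrization (Liang et al., 2015) and a comparison principle for the Wills functional (Mourtada, 2023). Appendix A details these debts.

**Contributions.**

(i) **An oracle inequality for arbitrary models and penalties.** Theorem 3 needs no small-ball condition, model convexity, realizability or geodesic closure. It bounds the excess risk at the same rate as the squared distance, with exponential tails.

(ii) **The minimax sparse rate.** A support-size penalty attains $s\log(e\kappa K/s)/n$ (Corollary 5). A matching lower bound holds for all $n$, $\Lambda$, $B$ and $2\le s\le K$ (Theorem 7).

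(iii) **The exact cost of symmetric convex penalties.** The Lasso has a sparse rate with the factor $\kappa^2$ (Corollary 6). No convex penalty invariant under signed permutations avoids this factor (Theorem 8).

Section 2 defines the estimators, and Sections 3 and 4 state the upper and lower bounds. All proofs are in Appendices B–E.

## 2 Tangent-space estimators

Let $\mathcal M$ be a Hadamard manifold of finite positive dimension, with distance $d$. Fix $p\in\mathcal M$ and $B>0$, and let $\mathcal B$ be the closed ball of radius $B$ about $p$. We observe independent copies $Z_i=(T_i,Y_i)$, $i\le n$, of $(T,Y)\in[0,1]\times\mathcal M$. Population and empirical averages are written $P$ and $P_n$, and $L_2$ refers to the law of $T$.

For a Borel loss $\ell$ and Borel curves $\gamma,\gamma':[0,1]\to\mathcal B$, put
$$\mathsf R(\gamma)=\mathbb E\,\ell(\gamma(T),Y),\qquad \mathsf D^2(\gamma,\gamma')=\mathbb E\,d^2(\gamma(T),\gamma'(T)).$$
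Their empirical versions are $\mathsf R_n$ and $\mathsf D_n^2$. A tangent field $v$ defines the curve $\gamma_v=\mathrm{Exp}_p\circ v$. Let $\gamma^\star=\gamma_{v^\star}$ minimize $\mathsf R$ over all curves in $\mathcal B$, and write $\mathcal E(\gamma)=\mathsf R(\gamma)-\mathsf R(\gamma^\star)$.

A *model* is a nonempty set $\mathcal V$ of Borel fields $v:[0,1]\to T_p\mathcal M$ with $\sup_t\|v(t)\|\le B$. A *penalty* is a function $\Omega:\mathcal V\to[0,\infty)$. Neither has to be convex. For $\lambda\ge0$, the estimator studied in [RR] is
$$\hat v\in\operatorname*{argmin}_{v\in\mathcal V}J(v),\qquad J(v)=\mathsf R_n(\gamma_v)+\lambda\Omega(v),\qquad\hat\gamma=\gamma_{\hat v}.\tag{1}$$
For misspecified models we also use a *midpoint correction*. With $\mu$ the convexity modulus of the loss, defined below, set
$$\tilde v\in\operatorname*{argmin}_{v\in\mathcal V}\Big\{J(v)-\frac\mu8\mathsf D_n^2(\gamma_v,\hat\gamma)\Big\},\qquad\tilde\gamma(t)=\operatorname{mid}\big(\hat\gamma(t),\gamma_{\tilde v}(t)\big),\tag{2}$$
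where $\operatorname{mid}$ is the geodesic midpoint.

**Regularity conventions.** Measurable minimizers in (1) and (2) are assumed to exist. We also assume that $\mathcal V$ has a countable subset from which every $v\in\mathcal V$ can be approximated pointwise, with convergence of the penalties. By dominated convergence, all suprema below then reduce to countable ones. The dictionary models and penalties of Section 3.5 have this property.

## 3 Assumptions and main results

### 3.1 Assumptions

**Assumption 1 (Curvature).** The sectional curvatures on $\mathcal B$ are at least $-\Lambda^2$.

**Assumption 2 (Loss).** We have $\mathbb E|\ell(p,Y)|<\infty$. There are $L,\mu>0$ such that, for all $y$ in a set carrying the law of $Y$, the function $\ell(\cdot,y)$ is $L$-Lipschitz on $\mathcal B$ and $x\mapsto\ell(c(x),y)-\mu x^2/2$ is convex for every unit-speed geodesic $c$ in $\mathcal B$.

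Both follow from Assumptions 1–5 of [RR], whose Assumptions 6 and 7 are dropped. The *squared loss* $\frac12d^2(q,y)$ has $\mu=1$ and $L=B+B'$ when $d(p,Y)\le B'$. Assumptions 1 and 2 are in force throughout this section.

### 3.2 Distance comparison and margin

The following facts are standard.

**Proposition 1.** We have $\mu B\le L$. For tangent vectors $x,x'$ of norm at most $B$,
$$\|x-x'\|\le d(\mathrm{Exp}_px,\mathrm{Exp}_px')\le\kappa\|x-x'\|.\tag{3}$$
The minimizer $\gamma^\star$ exists, and every field $v$ bounded by $B$ satisfies
$$\|v-v^\star\|_{L_2}^2\le\mathsf D^2(\gamma_v,\gamma^\star)\le\frac2\mu\,\mathcal E(\gamma_v).\tag{4}$$

By (4), every excess-risk bound below also controls the tangent and geodesic errors, with no further curvature factor.

### 3.3 Complexity parameter

Fix $\varepsilon\in(0,1]$ and set
$$\sigma=\frac{216L}{\varepsilon\mu},\qquad\tau=\frac{6L\sigma}{n}=\frac{1296L^2}{\varepsilon\mu n}.$$

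**Definition 1 (Tangent complexity).** Given a comparator $u\in\mathcal V$, define for $v\in\mathcal V$
$$x_v=\frac\kappa\sigma\big(v(T_i)-u(T_i)\big)_{i\le n},\qquad b_v=\frac{n}{2\sigma^2}\|v-u\|_{L_2}^2+\frac\lambda\tau\big(\Omega(v)-\Omega(u)\big).$$
Let $G$ be a standard Gaussian vector in $(T_p\mathcal M)^n$, independent of the data, and put
$$w(u)=\mathbb E_G\sup_{v\in\mathcal V}\exp\Big\{\langle G,x_v\rangle-\frac{1+\kappa^{-2}}2\|x_v\|^2-b_v\Big\},\qquad W(u)=\frac12\log\mathbb E\,w(u)^2.$$

This quantity is computed in the flat tangent space. The geometry enters only through the number $\kappa$.

**Proposition 2 (Complexity bounds).** The following hold for every design.

(a) Suppose $\mathcal V$ is a finite union of sets $\mathcal V_j$, where $\mathcal V_j$ lies in a linear space of dimension $k_j$ and $\Omega\ge\Omega_j$ on $\mathcal V_j$. Then
$$w(u)\le e^{\lambda\Omega(u)/\tau}\sum_j(1+\kappa^2)^{k_j/2}e^{-\lambda\Omega_j/\tau}.$$

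(b) For any model, $\log w(u)\le\mathbb E_G\sup_{v\in\mathcal V}\{\langle G,x_v\rangle-b_v\}$.

### 3.4 The oracle inequality

**Theorem 3 (Oracle inequality).** Fix any model, penalty, $\lambda\ge0$, $n\ge1$, $u\in\mathcal V$ and $\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$:
$$\mathcal E(\hat\gamma)\le(1+\varepsilon)\,\mathcal E(\gamma_u)+\frac65\,\tau\Big(W(u)+\log\frac1\delta\Big),\tag{5}$$
$$\mathsf R(\tilde\gamma)\le\mathsf R(\gamma_u)+\tau\Big(W(u)+\log\frac1\delta\Big).\tag{6}$$

Taking $u=v^\star$, $\varepsilon=1$ and a single set in Proposition 2(a) gives the direct counterpart of the explicit bound in [RR].

**Corollary 4 (Finite-dimensional models).** Suppose $v^\star\in\mathcal V$ and $\mathcal V$ lies in a linear space of dimension $K$. With probability at least $1-\delta$,
$$\frac\mu2\mathsf D^2(\hat\gamma,\gamma^\star)\le\mathcal E(\hat\gamma)\le\frac{778L^2}{\mu n}\Big(K\log(1+\kappa^2)+2\log\frac1\delta\Big)+\frac65\lambda\Omega(v^\star).\tag{7}$$

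**Remark 1 (Comparison and scope).** Under geodesic closure, a small-ball condition and a minimum sample size, Corollary F.9 of [RR] gives
$$\mathsf D^2(\hat\gamma,\gamma^\star)\le8192\,\frac{L^2\kappa^8}{\delta^2\varkappa_0^2}\frac Kn+\frac{\kappa^2\lambda\Omega(v^\star)}{\varkappa},\qquad\varkappa\le\varkappa_0\le\frac\mu{32}.$$
The distance bound in (7) is smaller for all parameter values. Its curvature factor grows linearly in $\Lambda B$ instead of exponentially. The excess-risk rate also improves from $n^{-1/2}$ to $n^{-1}$. The abstract radius of [RR] involves the actual loss gradients, so it can be smaller than ours for nearly noiseless data. Under the assumptions of [RR], both bounds apply to the same estimator.

### 3.5 Sparse penalties and dictionary guarantees

Let $\phi_1,\dots,\phi_K$ be linearly independent Borel fields. Write $v_\beta=\sum_k\beta_k\phi_k$ and $\gamma_\beta=\gamma_{v_\beta}$. We identify the model with
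$$\mathcal C_K=\{\beta\in\mathbb R^K:\ \sup_t\|v_\beta(t)\|\le B\}.$$
Let $\|\beta\|_0$ be the number of nonzero coefficients, and let $1\le s\le K$.

**Corollary 5 (Support-size penalty).** Take $\lambda=\tau$ and $\Omega(\beta)=\psi(\|\beta\|_0)$, where $\psi(k)=k\log(8\kappa K/k)$ and $\psi(0)=0$. For every $\beta\in\mathcal C_K$ with $\|\beta\|_0\le s$, each of the following holds with probability at least $1-\delta$:
$$\mathcal E(\hat\gamma)\le(1+\varepsilon)\,\mathcal E(\gamma_\beta)+\frac{1556L^2}{\varepsilon\mu n}\Big(s\log\frac{8\kappa K}s+\log\frac2\delta\Big),$$
$$\mathsf R(\tilde\gamma)\le\mathsf R(\gamma_\beta)+\frac{1296L^2}{\varepsilon\mu n}\Big(s\log\frac{8\kappa K}s+\log\frac2\delta\Big).$$

The estimators use neither $s$ nor $\delta$. No condition is placed on the Gram matrix or on the size of the dictionary elements. When $K/s\ge\kappa$, curvature changes the bound by at most a factor of two.

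**Corollary 6 (Lasso).** Suppose the dictionary is orthonormal in $L_2$ and $\sup_{k,t}\|\phi_k(t)\|\le M_\phi$. Take $\Omega(\beta)=\|\beta\|_1$ and
$$\lambda\ge6L\kappa M_\phi\sqrt{2\log(eK/s)/n}.$$
For every $\beta\in\mathcal C_K$ with $\|\beta\|_0\le s$, with probability at least $1-\delta$,
$$\mathcal E(\hat\gamma)\le(1+\varepsilon)\,\mathcal E(\gamma_\beta)+\frac{87s\lambda^2}{\varepsilon\mu}+\frac{1556L^2}{\varepsilon\mu n}\log\frac1\delta .$$

No term of order $K/n$ remains. The choice $\lambda=6L\kappa M_\phi\sqrt{2\log(eK)/n}$ is valid for every $s$. This gives the sparsity-adaptive rate left open in [RR], for the estimator used there.

## 4 Lower bounds

In this section the loss is the squared loss and $T$ is uniform on $[0,1]$. The letters $c,C$ denote positive universal constants.

### 4.1 The minimax rate

Define
$$\mathfrak M_n(\Lambda,B,K,s)=\sup_{(\mathcal M,p,\phi)}\ \inf_{\check\gamma}\ \sup_P\ \mathbb E\,\mathsf D^2(\check\gamma,\gamma^\star).$$
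The outer supremum is over pointed Hadamard manifolds with curvature in $[-\Lambda^2,0]$ and bounded orthonormal dictionaries of size $K$. The infimum is over all estimators. The inner supremum is over laws with $Y\in\mathcal B$ and $v^\star=v_\beta$ for some $\beta\in\mathcal C_K$ with $\|\beta\|_0\le s$.

**Theorem 7 (Minimax rate).** For all $\Lambda\ge0$, $B>0$, $n\ge1$ and $2\le s\le K$,
$$cB^2\min\Big\{1,\frac sn\log\frac{e\kappa K}s\Big\}\le\mathfrak M_n(\Lambda,B,K,s)\le CB^2\min\Big\{1,\frac sn\log\frac{e\kappa K}s\Big\}.$$

The curvature term comes from a three-dimensional manifold on which two coefficients encode order $\Lambda B$ independent bits. Each bit moves the prediction on its own time cell by a distance of order $B$.

### 4.2 The cost of convex penalties

Call $\Omega:\mathbb R^K\to[0,\infty)$ *symmetric* if it is invariant under permutations and sign changes of the coordinates. The Lasso, ridge, elastic-net and sorted-$\ell_1$ penalties are convex and symmetric. Let $\mathbb H^2_\Lambda$ be the plane of curvature $-\Lambda^2$. For $\Lambda^2=1/2$, the product $\mathbb H^2_\Lambda\times\mathbb R$ is $\mathrm{SPD}(2)$ with the affine-invariant metric.

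**Theorem 8 (Symmetric convex penalties).** Fix $\Lambda,B>0$, $s\ge2$ and $K\ge Cs\kappa^4$. On $\mathbb H^2_\Lambda\times\mathbb R$ there are an orthonormal dictionary with $M_\phi=1$ and a law with $d(p,Y)\le2B$ and $s$-sparse $v^\star$ that have the following property. For all sufficiently large $n$, with probability at least $3/4$,
$$\mathsf D^2(\hat\gamma,\gamma^\star)\ge c\,B^2\kappa^2\,\frac sn\log\frac{eK}s$$
simultaneously for every symmetric convex $\Omega$, every $\lambda\ge0$ and every minimizer in (1) over $\mathcal C_K$.

Here $L=3B$ and $\mu=1$, so this matches Corollary 6. Since the statement is simultaneous, data-driven tuning does not help. On the same instance, Corollary 5 gives a bound that is smaller by a factor of order $\kappa^2$.

## 5 Conclusion

A curvature bound and a Lipschitz, strongly convex loss suffice for fast oracle inequalities in tangent models. In the worst case, curvature adds order $\log\kappa$ to the complexity of each active coefficient. Symmetric convex penalties instead multiply the rate by $\kappa^2$.

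The results concern global minimizers, a fixed reference point and independent observations, and we give no efficient algorithm. The manifold in Theorem 7 is specially constructed, and the dictionaries in that theorem depend on $n$. We do not determine whether the term $\log\kappa$ is necessary on hyperbolic space or on $\mathrm{SPD}(d)$.

## A Related work and scope of comparison

**Manifold regression.** The framework, the estimator (1) and inequalities (3)–(4) appear in [RR]. Matteo et al. (2026) study an exponential-map model on spheres with a kernel ridge penalty, in a ball small enough for the loss to be convex in the tangent vector. Our setting has no such convexity.

**Probabilistic tools.** The quantity $w(u)$ is a penalized Wills functional. Lemma B.1 is a weighted form of Mourtada (2023, Theorem 4.1), and Proposition 2(b) is a weighted form of an inequality of Vitale (1996). Grünwald & Mehta (2019) bound excess risks by related integrals. The symmetrization follows Liang et al. (2015) and Kanade et al. (2022). The correction (2) adapts the star estimator of Audibert (2008) and the midpoint estimator analyzed by Kanade et al.

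**Sparse estimation.** The shape of $\psi$ comes from Birgé & Massart (2001). Euclidean analogues of Corollary 6 are in Alquier et al. (2019). Theorem 8 uses a conflict between noise suppression and shrinkage bias, as do Zhang et al. (2017) and Bellec (2018). Here the dictionary is orthonormal, and the conflict is created by the exponential map. The testing step in Theorem 7 is Assouad's method.

## B Geometric, Gaussian and empirical process tools

**Proof of Proposition 1.** Inequality (3) follows from Rauch's comparison theorem; see [RR, Propositions G.3 and G.4]. Along a diameter of $\mathcal B$, the slope of $\ell(\cdot,y)$ increases by at least $2\mu B$ and stays in $[-L,L]$. Hence $\mu B\le L$.

For the pointwise geodesic interpolation $\gamma_a$ of two curves $\gamma_0,\gamma_1$ in $\mathcal B$,
$$\mathsf R(\gamma_a)\le(1-a)\mathsf R(\gamma_0)+a\mathsf R(\gamma_1)-\tfrac\mu2a(1-a)\mathsf D^2(\gamma_0,\gamma_1).$$
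With $a=1/2$, this shows that minimizing sequences are Cauchy for $\mathsf D$. The curve space is complete by (3), and $\mathsf R$ is $L$-Lipschitz, so $\gamma^\star$ exists. Taking $\gamma_0=\gamma^\star$ and letting $a\downarrow0$ gives the second inequality in (4). The first follows from (3). ∎

**Lemma B.1 (Gaussian comparison).** Let $(X_\alpha)$ and $(X'_\alpha)$ be countable centered Gaussian families with $\mathbb E(X_\alpha-X_{\alpha'})^2\le\mathbb E(X'_\alpha-X'_{\alpha'})^2$ for all $\alpha,\alpha'$. For any real numbers $b_\alpha$,
$$\mathbb E\sup_\alpha e^{X_\alpha-\frac12\operatorname{Var}X_\alpha-b_\alpha}\le\mathbb E\sup_\alpha e^{X'_\alpha-\frac12\operatorname{Var}X'_\alpha-b_\alpha}.$$

*Proof.* By monotone convergence, assume the index set is finite. For $r>1$ let $\Phi(x)=(\sum_ie^{rx_i})^{1/r}$. Direct differentiation gives $\partial_{ij}\Phi\le0$ for $i\ne j$. The identity $\Phi(x+a\mathbf 1)=e^a\Phi(x)$ gives $\sum_j\partial_{ij}\Phi=\partial_i\Phi$.

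Let $\Sigma$ and $\Sigma+A$ be the two covariance matrices. For $t\in[0,1]$, let $N_t$ be Gaussian with covariance $\Sigma+tA$ and mean $-\frac12\operatorname{diag}(\Sigma+tA)-b$. The derivatives of $\Phi$ grow at most exponentially, so Gaussian interpolation yields
$$\begin{aligned}\frac{d}{dt}\mathbb E\Phi(N_t)&=\frac12\sum_{i,j}A_{ij}\,\mathbb E\partial_{ij}\Phi(N_t)-\frac12\sum_iA_{ii}\,\mathbb E\partial_i\Phi(N_t)\\&=-\frac14\sum_{i\ne j}(A_{ii}+A_{jj}-2A_{ij})\,\mathbb E\partial_{ij}\Phi(N_t)\ \ge0.\end{aligned}$$
Integrate over $t$ and let $r\to\infty$. ∎

**Lemma B.2 (Exponential inequality).** For $\alpha$ in a countable set, let $F_\alpha,q_\alpha$ be bounded measurable functions of $(t,y)$ with $F_\alpha^2\le q_\alpha$. Let $\chi_\alpha$ be Borel maps from $[0,1]$ to a Euclidean space such that
$$|F_\alpha(t,y)-F_{\alpha'}(t,y)|\le\|\chi_\alpha(t)-\chi_{\alpha'}(t)\|.$$
Put $x_\alpha=(\chi_\alpha(T_i))_{i\le n}$, and let $G$ be an independent standard Gaussian vector. For any real numbers $b_\alpha$,
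$$\mathbb E\sup_\alpha e^{\frac n3(P-P_n)F_\alpha-\frac n2(P+P_n)q_\alpha-b_\alpha}\le\mathbb E\sup_\alpha e^{\langle G,x_\alpha\rangle-\frac12\|x_\alpha\|^2-\frac n2P_nq_\alpha-b_\alpha}.\tag{8}$$

*Proof.* The map $(z_\alpha)\mapsto\sup_\alpha e^{z_\alpha}$ is convex. By Jensen's inequality, the left side does not decrease if $P$ is replaced by the empirical measure of an independent sample $(Z'_i)$. Exchanging $Z_i$ and $Z_i'$ according to independent uniform signs $\eta_i$ turns the exponent into
$$\Big[\sum_i\Big(\frac{\eta_i}3F_\alpha(Z'_i)-\frac12q_\alpha(Z'_i)\Big)-\frac{b_\alpha}2\Big]+\Big[\sum_i\Big(-\frac{\eta_i}3F_\alpha(Z_i)-\frac12q_\alpha(Z_i)\Big)-\frac{b_\alpha}2\Big].$$
The two bracketed processes have the same law. By Cauchy–Schwarz, the left side of (8) is at most
$$\mathbb E\sup_\alpha\exp\Big\{\frac23\sum_i\eta_iF_\alpha(Z_i)-nP_nq_\alpha-b_\alpha\Big\}.$$

Let $\xi_i$ be independent standard Gaussians with signs $\eta_i$, so that $\mathbb E[\xi_i\mid\eta_i]=\sqrt{2/\pi}\,\eta_i$. By Jensen's inequality again, we may replace the signed sum by
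$$X_\alpha=a\sum_i\xi_iF_\alpha(Z_i),\qquad a=\tfrac23\sqrt{\pi/2}<1.$$
Given the data, $\operatorname{Var}X_\alpha\le nP_nq_\alpha$. The exponent is therefore at most $X_\alpha-\frac12\operatorname{Var}X_\alpha-\frac n2P_nq_\alpha-b_\alpha$. The increments of $X_\alpha$ have variances no larger than those of $\langle G,x_\alpha\rangle$. Apply Lemma B.1 conditionally on the data. ∎

**Proof of Proposition 2.** (a) Bound the supremum over $\mathcal V$ by the sum of the suprema over the $\mathcal V_j$. On $\mathcal V_j$ we have $b_v\ge\lambda(\Omega_j-\Omega(u))/\tau$. The vectors $x_v$, $v\in\mathcal V_j$, lie in an affine space $x_0+E$ with $\dim E\le k_j$ and $x_0\perp E$. If $G_E$ is the projection of $G$ on $E$, then
$$\sup_{x\in x_0+E}\Big\{\langle G,x\rangle-\frac{1+\kappa^{-2}}2\|x\|^2\Big\}\le\Big(\langle G,x_0\rangle-\frac{\|x_0\|^2}2\Big)+\frac{\|G_E\|^2}{2(1+\kappa^{-2})}.$$
The two terms are independent. Their exponentials have means $1$ and $(1+\kappa^2)^{\dim E/2}$, respectively.

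(b) We use the dual form of the Gaussian transportation inequality (Talagrand, 1996; Bobkov & Götze, 1999): for every Lipschitz function $f$,
$$\log\mathbb E\exp\inf_y\{f(y)+\tfrac12\|G-y\|^2\}\le\mathbb Ef(G).$$
Take $f(y)=\sup_v\{\langle y,x_v\rangle-b_v\}$. It is finite and Lipschitz because the $x_v$ are bounded and the $b_v$ are bounded below. For each $v$, the infimum is at least $\langle G,x_v\rangle-\frac12\|x_v\|^2-b_v$, which dominates the exponent in $w(u)$. ∎

## C Oracle inequality and dictionary bounds

### C.1 Proof of Theorem 3

Put $\nu=\varepsilon\mu/72=3L/\sigma$. Then
$$\frac n{2\sigma^2}=\frac\nu\tau,\qquad\frac n{6L\sigma}=\frac1\tau,\qquad4\nu B\le\frac L{18},$$
where the last inequality uses $\mu B\le L$. Write $d_v(t)=d(\gamma_v(t),\gamma_u(t))$. The function $d^2(\cdot,\gamma_u(t))$ is $4B$-Lipschitz on $\mathcal B$.

*Proof of (5).* Let $f_v(t,y)=\ell(\gamma_v(t),y)-\ell(\gamma_u(t),y)$, and set
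$$F_v=\frac{f_v-\nu d_v^2}{2L\sigma},\qquad q_v=\frac{d_v^2}{\sigma^2},\qquad\chi_v=\frac\kappa\sigma(v-u).$$
As a function of the point $\gamma_v(t)$, the numerator of $F_v$ is $2L$-Lipschitz and vanishes at $\gamma_u(t)$. With the upper bound in (3), this verifies the hypotheses of Lemma B.2.

Take $b_v$ from Definition 1. The lower bound in (3) gives $nP_nq_v\ge\kappa^{-2}\|x_v\|^2$, so the right side of (8) is at most $\mathbb Ew(u)\le e^{W(u)}$. The exponent on the left, multiplied by $\tau$, equals
$$(P-P_n)f_v-2\nu Pd_v^2-\nu\|v-u\|_{L_2}^2-\lambda(\Omega(v)-\Omega(u)).$$
By (3), this is at least $Pf_v-3\nu Pd_v^2-(J(v)-J(u))$. Markov's inequality and $J(\hat v)\le J(u)$ show that, with probability at least $1-\delta$,
$$\mathcal E(\hat\gamma)-\mathcal E(\gamma_u)\le3\nu\,\mathsf D^2(\hat\gamma,\gamma_u)+\tau\Big(W(u)+\log\frac1\delta\Big).$$
By (4) and the triangle inequality,
$$3\nu\,\mathsf D^2(\hat\gamma,\gamma_u)\le\frac{12\nu}\mu\big(\mathcal E(\hat\gamma)+\mathcal E(\gamma_u)\big)=\frac\varepsilon6\big(\mathcal E(\hat\gamma)+\mathcal E(\gamma_u)\big).$$
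Rearranging proves (5), since $(1+\varepsilon/6)/(1-\varepsilon/6)\le1+\varepsilon$ and $1/(1-\varepsilon/6)\le6/5$.

*Proof of (6).* For $\alpha=(v,v')\in\mathcal V^2$, define
$$f_\alpha(t,y)=\ell\big(\operatorname{mid}(\gamma_v(t),\gamma_{v'}(t)),y\big)-\ell(\gamma_u(t),y),$$
$$Q_\alpha=d_v^2+d_{v'}^2,\qquad\Omega_\alpha=\Omega(v)+\Omega(v')-2\Omega(u).$$

We first prove a deterministic inequality for $\hat\alpha=(\hat v,\tilde v)$. Let $a_1=\mathsf D_n(\hat\gamma,\gamma_u)$ and $a_2=\mathsf D_n(\hat\gamma,\gamma_{\tilde v})$. Strong convexity gives
$$2P_nf_{\hat\alpha}+\lambda\Omega_{\hat\alpha}\le J(\hat v)+J(\tilde v)-2J(u)-\tfrac\mu4a_2^2 .$$
By (1) and (2), $J(\hat v)\le J(u)$ and $J(\tilde v)\le J(u)+\frac\mu8(a_2^2-a_1^2)$. Also $P_nQ_{\hat\alpha}\le a_1^2+(a_1+a_2)^2\le3(a_1^2+a_2^2)$. Therefore
$$2P_nf_{\hat\alpha}+\lambda\Omega_{\hat\alpha}\le-\tfrac\mu8(a_1^2+a_2^2)\le-\tfrac\mu{24}P_nQ_{\hat\alpha}\le-3\nu P_nQ_{\hat\alpha}.\tag{9}$$

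Now apply Lemma B.2 with
$$F_\alpha=\frac{f_\alpha+\nu Q_\alpha}{L\sigma},\qquad q_\alpha=\frac{Q_\alpha}{\sigma^2},\qquad\chi_\alpha=(\chi_v,\chi_{v'}),\qquad b_\alpha=b_v+b_{v'}.$$
The midpoint map is $\frac12$-Lipschitz in each argument (Bridson & Haefliger, 1999, Proposition II.2.2). The numerator of $F_\alpha$ is thus Lipschitz in each of $\gamma_v(t)$ and $\gamma_{v'}(t)$ with constant $L/2+L/18<L/\sqrt2$. Hence it is $L$-Lipschitz for the product metric. It vanishes when both points equal $\gamma_u(t)$, so the hypotheses hold.

Bound $nP_nq_\alpha$ below by $\kappa^{-2}(\|x_v\|^2+\|x_{v'}\|^2)$. Given the design, the Gaussian supremum then splits into two independent factors. The right side of (8) is therefore at most $\mathbb Ew(u)^2=e^{2W(u)}$. The exponent on the left, multiplied by $\tau$, is at least
$$2(P-P_n)(f_\alpha+\nu Q_\alpha)-\nu(P+P_n)Q_\alpha-\nu PQ_\alpha-\lambda\Omega_\alpha=2(P-P_n)f_\alpha-3\nu P_nQ_\alpha-\lambda\Omega_\alpha .$$
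At $\hat\alpha$, this is at least $2Pf_{\hat\alpha}=2(\mathsf R(\tilde\gamma)-\mathsf R(\gamma_u))$ by (9). Markov's inequality proves (6). ∎

### C.2 Proof of Corollary 5

Partition $\mathcal C_K$ by supports. Since $\binom Kk\le(eK/k)^k$ and $1+\kappa^2\le2\kappa^2$,
$$\sum_{k=0}^K\binom Kk(1+\kappa^2)^{k/2}e^{-\psi(k)}\le\sum_{k\ge0}\Big(\frac{e\sqrt2}8\Big)^k\le2.$$
The function $\psi$ increases on $[0,K]$, so Proposition 2(a) gives $W(v_\beta)\le\psi(s)+\log2$. Apply Theorem 3. ∎

### C.3 Proof of Corollary 6

Choose a set $S$ of size $s$ containing the support of $\beta$. For $u=v_\beta$ and $v=v_{\beta+h}$,
$$b_v\ge\frac n{2\sigma^2}\|h\|_2^2+\frac\lambda\tau\big(\|h_{S^c}\|_1-\|h_S\|_1\big).$$
Given the design, $\langle G,x_v\rangle=\sum_k\zeta_kh_k$, where each $\zeta_k$ is centered Gaussian with standard deviation at most $\varrho=\kappa M_\phi\sqrt n/\sigma$. Put
$$x=\frac\lambda{\tau\varrho}=\frac{\lambda\sqrt n}{6L\kappa M_\phi}\ge\sqrt{2\log(eK/s)}\ge\sqrt2.$$
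Use Proposition 2(b) and maximize over each $h_k\in\mathbb R$ separately. With $\xi$ standard normal,
$$\log w(u)\le\frac{\sigma^2\varrho^2}{2n}\Big[s\,\mathbb E(|\xi|+x)^2+K\,\mathbb E(|\xi|-x)_+^2\Big]\le\frac{\kappa^2M_\phi^2}2\Big[s(1+x)^2+Ke^{-x^2/2}\Big].$$
Since $Ke^{-x^2/2}\le s/e$ and $x\ge\sqrt2$, the last bracket is at most $4sx^2$. Hence $\tau W(u)\le72s\lambda^2/(\varepsilon\mu)$, and (5) gives the result. ∎

## D The minimax lower bound

### D.1 A manifold on which two coefficients encode many bits

**Lemma D.1.** For every sufficiently large $\rho$, with $m=\lfloor\rho\rfloor$, there exist:

- a pointed three-dimensional Hadamard manifold $(\mathcal M,p)$ with curvature in $[-81,0]$;
- linear isometric embeddings $\Phi_1,\dots,\Phi_m:\mathbb R^2\to T_p\mathcal M$;
- vectors $\beta_\omega\in\mathbb R^2$ of norm $\rho$, indexed by $\omega\in\{0,1\}^m$,

such that the points $q_{j,\omega}=\mathrm{Exp}_p(\Phi_j\beta_\omega)$ satisfy
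$$d(q_{j,\omega},q_{j,\omega'})\le2\ \text{ if }\omega_j=\omega'_j,\qquad d(q_{j,\omega},q_{j,\omega'})\ge\rho/10\ \text{ if }\omega_j\ne\omega_j'.$$

The idea is to start from a space that expands much faster in one direction than in another. A small change of metric near $p$ then deflects selected geodesics into the fast direction.

*Proof. Step 1: the model space.* Give $\mathbb R^3$ the metric
$$\mathsf g_0=e^{2z}dx^2+e^{16z}dy^2+dz^2,$$
and let $p$ be the origin. This metric is homogeneous, hence complete. Its curvature operator is diagonal on the coordinate planes, whose curvatures are $-1$, $-8$ and $-64$. It is therefore a Hadamard metric with curvature in $[-64,-1]$. Denote its distance, exponential and logarithm by $d_0$, $\mathrm{Exp}^0$ and $\mathrm{Log}^0$. The plane $\{y=0\}$ is totally geodesic with curvature $-1$.

Let $\Delta=2^{-m}e^{-\rho}\ge e^{-2\rho}$, and let $[\omega]\in\{0,\dots,2^m-1\}$ be the integer with binary digits $\omega$. Define
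$$\vartheta_{j,\omega}=je^{-\rho}+[\omega]\Delta,\qquad\theta_{j,\omega}=\cos\vartheta_{j,\omega}\,\partial_z+\sin\vartheta_{j,\omega}\,\partial_x,\qquad a_{j,\omega}=\mathrm{Exp}^0_p(\rho\,\theta_{j,\omega}).$$
The angles are distinct multiples of $\Delta$ in $[0,\pi/2]$, so the unit vectors $\theta_{j,\omega}$ are at least $\Delta/2$ apart. Put $\beta_\omega=\rho(\cos([\omega]\Delta),\sin([\omega]\Delta))$. Let $\Phi_j$ be rotation by $je^{-\rho}$, followed by the identification of $\mathbb R^2$ with $\operatorname{span}(\partial_z,\partial_x)$. Then $\Phi_j\beta_\omega=\rho\,\theta_{j,\omega}$. Measuring along a hyperbolic circle gives
$$d_0(a_{j,\omega},a_{j,\omega'})\le e^{-\rho}\sinh\rho\le\tfrac12.\tag{10}$$

*Step 2: a translation that moves these points far.* Let $S$ be the isometry $y\mapsto y+y_0$, where $y_0=e^{-7\rho}$. Fix $a=a_{j,\omega}$. Along unit-speed geodesics of $\{y=0\}$, the function $f=e^z$ satisfies $f''=f$. At $a$ we thus have
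$$e^z=\cosh\rho+\sinh\rho\cos\vartheta_{j,\omega}\ge e^\rho/2.$$
Projection onto the $(y,z)$-plane, which has curvature $-64$, does not increase distances. The distance formula in that plane gives
$$d_0(a,Sa)\ge\tfrac14\operatorname{arsinh}(4e^{8z}y_0)\ge\tfrac14\log(2^{-5}e^\rho)\ge\tfrac\rho4-1.\tag{11}$$

*Step 3: their directions from $p$ barely change.* Consider the unit-speed curve $c(t)=(0,-t,0)$, $0\le t\le y_0$, and the field $V(t)=\mathrm{Log}^0_{c(t)}a$. Its norm is at most $\rho+1$. It is minus the gradient of $\frac12d_0^2(\cdot,a)$. By Hessian comparison, its covariant derivative has norm at most $8\|V\|\coth(8\|V\|)\le1+8(\rho+1)$.

The coordinate frame is orthonormal along $c$, and there
$$\nabla_{\partial_y}\partial_x=0,\qquad\nabla_{\partial_y}\partial_y=-8\partial_z,\qquad\nabla_{\partial_y}\partial_z=8\partial_y.$$
The coordinate vector of $V$ therefore changes by at most $(1+16(\rho+1))y_0\le17\rho y_0$ along $c$. The isometry $S$ preserves the coordinate frame and sends $c(y_0)$ to $p$. Hence
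$$\|\mathrm{Log}^0_p(Sa)-\rho\,\theta_{j,\omega}\|\le17\rho y_0 .$$
Let $\theta'_{j,\omega}$ be the unit vector in the direction of $\mathrm{Log}_p^0(Sa)$. Since also $|d_0(p,Sa)-\rho|\le d_0(p,Sp)\le y_0$, we obtain
$$\|\theta'_{j,\omega}-\theta_{j,\omega}\|\le34y_0,\qquad d_0\big(\mathrm{Exp}_p^0(\rho\,\theta'_{j,\omega}),Sa_{j,\omega}\big)\le y_0.\tag{12}$$

*Step 4: the new metric.* Fix a smooth function $\varphi$ on $\mathbb R^3$ with $\varphi(0)=1$, supported in the open ball of radius $1/4$. On the unit tangent sphere at $p$, define
$$U(\theta)=\sum_{(j,\omega):\ \omega_j=1}\varphi\Big(\frac{\theta-\theta_{j,\omega}}\Delta\Big)(\theta'_{j,\omega}-\theta_{j,\omega}).$$
The summands have disjoint supports, so (12) gives $\|U\|_{C^3}\le Cy_0\Delta^{-3}\le Ce^{-\rho}$.

Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$, and put
$$\Psi_r(\theta)=\frac{\theta+\chi(r)U(\theta)}{\|\theta+\chi(r)U(\theta)\|}.$$
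For large $\rho$, every $\Psi_r$ is $C^1$-close to the identity and hence a diffeomorphism of the sphere. In geodesic polar coordinates about $p$, write $\mathsf g_0=dr^2+\mathsf h_r$. Define a metric and a diffeomorphism by
$$\mathsf g=dr^2+\Psi_r^*\mathsf h_r,\qquad F(r,\theta)=(r,\Psi_r(\theta)).$$

On $\{r\le1\}$, $F$ is the identity and $\mathsf g=\mathsf g_0$. On $\{r\ge2\}$, $\Psi_r$ does not depend on $r$, so $\mathsf g=F^*\mathsf g_0$. On the fixed compact shell $\{1\le r\le2\}$, both $\mathsf g$ and $F^*\mathsf g_0$ converge to $\mathsf g_0$ in $C^2$ as $\rho\to\infty$.

For large $\rho$, the curvature of $\mathsf g$ therefore lies in $[-65,-1/2]$, and $F:(\mathbb R^3,\mathsf g)\to(\mathbb R^3,\mathsf g_0)$ changes distances by a factor between $1/2$ and $2$. In particular $\mathcal M=(\mathbb R^3,\mathsf g)$ is complete, hence Hadamard. The polar form of $\mathsf g$ shows that radial lines remain unit-speed geodesics, so $\mathrm{Exp}_p=\mathrm{Exp}_p^0$.

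By construction, $\Psi_\rho(\theta_{j,\omega})$ equals $\theta_{j,\omega}$ if $\omega_j=0$ and $\theta'_{j,\omega}$ if $\omega_j=1$. By (12), $F(q_{j,\omega})$ lies within $d_0$-distance $y_0$ of $S^{\omega_j}a_{j,\omega}$. For equal bits, (10) gives $d(q_{j,\omega},q_{j,\omega'})\le2(\frac12+2y_0)\le2$. For different bits, (10) and (11) give $d(q_{j,\omega},q_{j,\omega'})\ge\frac12(\frac\rho4-\frac32-2y_0)\ge\frac\rho{10}$. ∎

### D.2 Proof of Theorem 7

For the upper bound, use Corollary 5 with $\varepsilon=\mu=1$ and $L=2B$, apply (4), and integrate the tail. Also $\mathsf D^2\le4B^2$ always.

For the lower bound, note that $\log\kappa\le\Lambda B$. It suffices to prove
$$\mathfrak M_n\ge cB^2\min\{1,s\log(eK/s)/n\},\tag{13}$$
and, when $\Lambda B$ exceeds a universal constant,
$$\mathfrak M_n\ge cB^2\min\{1,s\Lambda B/n\}.\tag{14}$$
A bounded orthonormal family of fewer than $K$ fields can be completed to one of size $K$ by Gram–Schmidt. We do this without further mention.

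*Proof of (13).* Take $\mathcal M=\mathbb R$, $p=0$ and $m=\lfloor\log_2(K/s)\rfloor$. Choose $s$ disjoint intervals of length $\pi_0=\min\{1/s,(m+1)/(2n)\}$. Split each into $2^m$ equal cells indexed by $z\in\mathbb F_2^m$. The normalized characters $z\mapsto(-1)^{a\cdot z}$ on these intervals form $s2^m\le K$ orthonormal functions.

On each interval let $v^\star=B(-1)^{A(z)}$, with an independent uniformly random affine function $A:\mathbb F_2^m\to\mathbb F_2$. Set $v^\star=0$ elsewhere and $Y=v^\star(T)$. This field is $s$-sparse.

By Markov's inequality, a given interval contains at most $m$ design points with probability at least $1/2$. Their affine hull then contains at most half of its cells. On every other cell, $v^\star$ is uniform on $\{-B,B\}$ given the data. The Bayes risk is thus at least $s\pi_0B^2/4$. Since $\log(eK/s)\le2(m+1)$, this proves (13).

*Proof of (14).* Rescaling the metric preserves $\Lambda B$ and $\mathfrak M_n/B^2$, so assume $\Lambda=9$. Apply Lemma D.1 with $\rho=B/4$ and $m=\lfloor\rho\rfloor$. Put $k=\lfloor s/2\rfloor$. Choose disjoint intervals $I_{l,j}$, for $l\le k$ and $j\le m$, of length
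$$\pi_0=\min\{1/(km),\,1/(4n)\}.$$
With $e_1,e_2$ the standard basis of $\mathbb R^2$, the $2k$ fields $(m\pi_0)^{-1/2}\sum_j\mathbf 1_{I_{l,j}}\Phi_je_i$ are orthonormal. For $\boldsymbol\omega=(\omega^1,\dots,\omega^k)\in\{0,1\}^{km}$, let $v_{\boldsymbol\omega}$ equal $\Phi_j\beta_{\omega^l}$ on $I_{l,j}$ and zero elsewhere. This field is $2k$-sparse and bounded by $B$.

Let $o_{j,\omega}=q_{j,(\omega_j,\dots,\omega_j)}$. This point depends on $\omega$ only through $\omega_j$, and it lies within distance $2$ of $q_{j,\omega}$. Extend the geodesic between the two points by setting
$$y_{j,\omega}=\mathrm{Exp}_{o_{j,\omega}}\big(m\,\mathrm{Log}_{o_{j,\omega}}q_{j,\omega}\big).$$
Then $d(p,y_{j,\omega})\le\rho+2m\le B$.

Given $T\in I_{l,j}$, let $Y=y_{j,\omega^l}$ with probability $1/m$ and $Y=o_{j,\omega^l}$ otherwise. Outside the intervals, let $Y=p$. The Fréchet mean of this two-point law lies at fraction $1/m$ along the geodesic from $o_{j,\omega^l}$ to $y_{j,\omega^l}$, so it equals $q_{j,\omega^l}$. Thus $v^\star=v_{\boldsymbol\omega}$ exactly.

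Suppose two parameters differ only in bit $(l,j)$. Couple their observations using the same times and coin tosses. An observation can differ only if $T\in I_{l,j}$, or if $T\in\bigcup_{j'}I_{l,j'}$ and the outcome of probability $1/m$ occurs. This has probability at most $2\pi_0$. The two samples therefore coincide with probability at least $1-2n\pi_0\ge1/2$.

On $I_{l,j}$, the two targets are at least $\rho/10$ apart. For any curve, its two integrated squared errors on this interval sum to at least $\pi_0\rho^2/200$. For any estimator, the two expected errors on the interval hence sum to at least $\pi_0\rho^2/400$. Averaging over $\boldsymbol\omega$ and summing over the intervals gives
$$\mathfrak M_n\ge\frac{km\pi_0\rho^2}{800}=\frac{\rho^2}{800}\min\Big\{1,\frac{km}{4n}\Big\}.$$
Since $k\ge s/3$ and $m\ge\rho/2=\Lambda B/72$, this proves (14). ∎

## E Proof of the lower bound for convex penalties

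We prove Theorem 8. All parameters other than $n$ are fixed.

*Step 1: the instance.* Let $e_1,e_2,e_3$ be an orthonormal frame at $p$, with $e_3$ tangent to $\mathbb R$. Let $r_1,r_2,\dots$ be the Rademacher functions on $[0,1]$. Put $I=\{1,\dots,s-1\}$ and $A=\{s,\dots,K-1\}$, and use the dictionary
$$\phi_k=r_ke_3\quad(k\in I),\qquad\phi_k=r_ke_2\quad(k\in A),\qquad\phi_K=e_1.$$
Choose $\rho\in(0,B)$ with $\kappa_\rho:=\sinh(\Lambda\rho)/(\Lambda\rho)\ge\kappa/2$, and $b>0$ with $\rho^2+(s-1)^2b^2<B^2$. Let $\beta^\star$ equal $b$ on $I$, zero on $A$, and $\rho$ in coordinate $K$. It is $s$-sparse and interior to $\mathcal C_K$.

The hyperbolic component of $\gamma_{\beta^\star}$ is a constant point $q$. Let $y_+,y_-$ be the points at distance $B$ from $q$ on the geodesic perpendicular to the radial direction, with $y_+$ on the side of $e_2$. Let the hyperbolic component of $Y$ be $y_\eta$, for an independent uniform sign $\eta$. Let its real component be that of $\gamma_{\beta^\star}(T)$. Then $\gamma^\star=\gamma_{\beta^\star}$ and $d(p,Y)\le2B$.

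*Step 2: local expansions.* Regard the risks as functions of $\beta$. At $\rho e_1$, the differential of the exponential map preserves radial lengths and multiplies the length of $e_2$ by $\kappa_\rho$. The function $\frac14(d^2(\cdot,y_+)+d^2(\cdot,y_-))$ has zero gradient at $q$, and second derivative one along the geodesic through $y_\pm$. By orthonormality, the Hessian of $\mathsf R$ at $\beta^\star$ is diagonal, with entries $1$ on $I$ and $\kappa_\rho^2$ on $A$.

Put $\xi_{n,k}=n^{-1/2}\sum_i\eta_ir_k(T_i)$ for $k\in A$. The vector $\xi_n$ converges in law to a standard Gaussian vector. The loss is smooth in $\beta$, and it is one of finitely many functions of $\beta$ as the observation varies. Taylor's formula and the law of large numbers therefore give, for any fixed $a$ and uniformly over $\|h\|_2\le a/\sqrt n$,
$$\begin{aligned}\partial_k\mathsf R_n(\beta^\star+h)&=h_k+o_P(n^{-1/2}),&&k\in I,\\\partial_k\mathsf R_n(\beta^\star+h)&=\kappa_\rho^2h_k-B\kappa_\rho\xi_{n,k}/\sqrt n+o_P(n^{-1/2}),&&k\in A,\\\mathsf D^2(\gamma_{\beta^\star+h},\gamma^\star)&=\|h_I\|_2^2+\kappa_\rho^2\|h_A\|_2^2+h_K^2+o(1/n).\end{aligned}\tag{15}$$
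These remainders do not involve the penalty.

*Step 3: optimality conditions.* Suppose that a minimizer $\hat\beta=\beta^\star+h$ for some symmetric convex penalty satisfies $n\mathsf D^2(\hat\gamma,\gamma^\star)\le a^2$. By (3), $\|h\|_2\le a/\sqrt n$. For large $n$, $\hat\beta$ is then interior to $\mathcal C_K$, and $|\hat\beta_k|>|\hat\beta_l|$ for all $k\in I$ and $l\in A$. The vector $z=-\nabla\mathsf R_n(\hat\beta)$ is a subgradient of $\lambda\Omega$ at $\hat\beta$.

By symmetry, $\langle z,\Pi\hat\beta\rangle\le\langle z,\hat\beta\rangle$ for every signed permutation $\Pi$. Let $\Pi$ exchange coordinates $k$ and $l$, with signs matched to $z_k$ and $z_l$. This gives
$$(|z_k|-|z_l|)(|\hat\beta_k|-|\hat\beta_l|)\ge0.$$
Hence $\min_I|z_k|\ge\max_A|z_l|$. Write this maximum as $B\kappa_\rho x/\sqrt n$. The first two lines of (15) yield
$$\sqrt n\,|h_k|\ge B\kappa_\rho x-o_P(1)\quad(k\in I),\qquad\sqrt n\,\kappa_\rho|h_k|\ge B(|\xi_{n,k}|-x)_+-o_P(1)\quad(k\in A).$$
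Since $\sqrt n\,h$ is bounded, the third line then gives
$$a^2\ge B^2H(\xi_n)-o_P(1),\qquad H(\xi)=\inf_{x\ge0}\Big\{(s-1)\kappa_\rho^2x^2+\sum_{k\in A}(|\xi_k|-x)_+^2\Big\}.\tag{16}$$
The remainder is the same for all penalties and all $\lambda$.

*Step 4: no threshold is good.* Let $\xi$ be standard Gaussian and $x_0=\frac12\sqrt{\log(K/s)}$. For $x\ge x_0$, the first term in $H$ is at least $s\kappa^2\log(K/s)/32$. For $x<x_0$, the second term is at least the binomial variable $N=\#\{k\in A:|\xi_k|\ge x_0+1\}$.

Integrating the normal density over $[x_0+1,x_0+2]$ and using $K/s\ge\kappa^4$, we get
$$\mathbb EN\ge cKe^{-x_0^2}=cs(K/s)^{3/4}\ge cs\kappa^2(K/s)^{1/4}.$$
If the constant $C$ in the theorem is large enough, Chebyshev's inequality gives $N\ge\frac12\mathbb EN$ with probability at least $0.9$. So, for a universal $c_1>0$,
$$\mathbb P\big\{H(\xi)>2c_1\kappa^2s\log(eK/s)\big\}\ge0.9 .$$

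The function $\sqrt H$ is 1-Lipschitz, so this event is open. By the portmanteau theorem, its probability with $\xi_n$ in place of $\xi$ has lower limit at least $0.9$. Choose $a^2=c_1B^2\kappa^2s\log(eK/s)$. For all large $n$, inequality (16) then fails on an event of probability at least $3/4$. On that event, no minimizer for any symmetric convex penalty satisfies $n\mathsf D^2(\hat\gamma,\gamma^\star)\le a^2$. ∎
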